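\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic,float,cite,booktabs}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}

\title{BURST: Round-Optimal Locally Private Convex Optimization in Non-Euclidean Spaces via Burkholder Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

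\begin{abstract}
Limiting interaction in locally private convex optimization requires clients to contribute more than a subgradient per round. We develop BURST, a splitting method in which each client solves local problems under a frozen correction and makes one private release. A Burkholder function takes the place of the quadratic penalty of ADMM. For Lipschitz convex losses on $\ell_p^d$, $1\le p\le\infty$, the method reaches excess risk $\alpha$ with polynomially many clients in $O(\min\{p^*,\ln d\}/\alpha)$ rounds, where $p^*=\max\{p,p/(p-1)\}$. We prove a matching lower bound in high dimension for all fully interactive protocols. By comparison, subgradient queries need $\Omega(\alpha^{-p})$ rounds for $2\le p<\infty$ and polynomially many rounds in $d$ for $p=\infty$. In an arbitrary normed space, $O(\beta^2/\alpha)$ rounds suffice, where $\beta$ is the unconditional martingale difference (UMD) constant. Conversely, a dimension-free bound of $O(1/\alpha)$ rounds on $\ell_2(Y)$ forces $Y$ to be a UMD space.
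\end{abstract}

\section{Introduction}
Under local differential privacy (LDP), clients protect their own data before sending anything to a coordinator~\cite{klnrs}. Convex learning in this model usually relies on noisy subgradients~\cite{djw,fgv}. Every step then costs a round of interaction. Smith, Thakurta and Upadhyay asked whether this interaction is necessary~\cite{stu}. Dagan and Feldman showed that one round requires exponentially many clients, and left open whether a small number of rounds suffices~\cite{df}.

For subgradient methods, the answer depends sharply on the geometry. On the $\ell_p$ ball with $2\le p<\infty$, they need $\Omega(\alpha^{-p})$ rounds in high dimension, even with polynomially many queries per round~\cite{dg}. On the cube they need $\widetilde\Omega(d^{1/3})$ rounds at constant accuracy~\cite{nem}. A client knows its entire loss, however, and is not restricted to such queries. In Euclidean space, local proximal steps reduce the count to $O(1/\alpha)$~\cite{heyuan,as}, by arguments that use the inner product. This leads to the question studied here.
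\emph{How many rounds does a given geometry require when clients may compute anything locally?}

Our round structure resembles that of SPADE-DFL~\cite{spade}, which builds on local training ADMM~\cite{ren}. That method freezes a correction while a client works on its own data. It reconstructs auxiliary states from the released history by an exact recursion, so only one data-dependent quantity per round needs protection. Our method has a similar separation, with a different energy that controls it. Local and public updates alternate, and each changes one of two accumulated increments. The energy therefore only has to be concave in each increment separately. Burkholder's work identifies the spaces that carry a suitable function of this kind as the UMD spaces~\cite{burk81,hnvw}. We obtain three results.

\begin{enumerate}
\item \textbf{Private splitting in every normed space.}
Burkholder splitting (BURST) reaches excess risk $\alpha$ in $O(\beta^2/\alpha)$ rounds with polynomially many clients. On $\ell_p^d$, a coordinatewise version needs $O(\min\{p^*,\ln d\}/\alpha)$ rounds. Both versions satisfy pure LDP.

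\item \textbf{A lower bound from martingale transforms.}
Every martingale with a large transform yields a convex problem that needs many rounds. The bound holds for fully interactive protocols with arbitrary messages and arbitrary local computation.

\item \textbf{Round complexity by geometry.}
In high dimension, the round complexity on $\ell_p^d$ is $\Theta(\min\{p^*,\ln d\}/\alpha)$ for every $p$, with absolute constants. This settles the question of~\cite{df} for Lipschitz convex optimization in these spaces. The dimension-free rate on $\ell_2(Y)$ characterizes the UMD property of $Y$. Some norms require $d^{\Omega(1)}$ rounds even at constant accuracy.
\end{enumerate}

Section~II reviews earlier work, Section~III gives the method and Section~IV analyzes it. Section~V evaluates the bounds in specific geometries, and Section~VI concludes. The appendices contain the proofs.

\section{Related Work}

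\subsection{Interaction in Locally Private Optimization}
Mirror descent can be run with private subgradients or statistical queries~\cite{djw,fgv}. For fixed $p<\infty$, it takes $\widetilde O(\alpha^{-\max\{2,p\}})$ rounds on $\ell_p^d$. The multi-round lower bounds in~\cite{nem,dg,stu} concern oracles that reveal the objective near a query point. The lower bound in~\cite{df} permits arbitrary messages but only one round. Pointer chasing is a classical source of round lower bounds~\cite{nw} and has been used to separate models of local privacy~\cite{jmr}. Our hard instance uses the same alternation, with the pointers hidden in convex hulls.

\subsection{Local Computation and Splitting}
Euclidean ADMM has an ergodic $O(1/T)$ rate~\cite{heyuan}. The corresponding communication bound is optimal for nonprivate methods under restrictions on how iterates are formed~\cite{as,scaman}. Private ADMM methods appear in~\cite{cyffers,spade}, and Bregman ADMM replaces the quadratic penalty by a divergence~\cite{wb}. The closest non-Euclidean result is Sherman's area convexity, which solves box--simplex games in $\widetilde O(1/\alpha)$ iterations using a regularizer that couples primal and dual variables~\cite{sherman,jt}. Our upper bounds at $p=1$ and $p=\infty$ are counterparts of that result for private rounds.

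\subsection{Martingale Geometry in Learning}
Martingale type governs the regret of mirror descent~\cite{sst}. Foster, Rakhlin and Sridharan turned Burkholder functions into online learning algorithms and related the UMD property to adaptive regret~\cite{zigzag,frs}. The use of a supergradient of such a function as an algorithmic quantity comes from their work. The envelope construction below is classical~\cite{burk81,ah,hnvw}. Our contribution is to use its two arguments for the local and public sides of a splitting method, and to prove a converse for private protocols. Table~\ref{tab} compares the bounds.

\begin{table*}[!t]
\centering
\caption{Rounds for Lipschitz convex optimization with polynomial resources. Lower bounds assume high dimension.}
\label{tab}
\footnotesize
\begin{tabular}{llll}
\toprule
Result & Geometry & Rounds & Access to a loss\\
\midrule
Mirror descent~\cite{djw,fgv} & $\ell_p$, fixed $p<\infty$ & $\widetilde O(\alpha^{-\max\{2,p\}})$ & subgradients\\
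Oracle lower bound~\cite{dg} & $\ell_p$, fixed $2\le p<\infty$ & $\Omega(\alpha^{-p})$ & local oracle\\
Oracle lower bound~\cite{nem} & $\ell_\infty$, constant $\alpha$ & $\widetilde\Omega(d^{1/3})$ & local oracle\\
Splitting and smoothing~\cite{heyuan,as} & $\ell_2$ & $O(1/\alpha)$ & proximal steps\\
LDP lower bound~\cite{df} & $\ell_2$ & more than one & arbitrary\\
\midrule
\textbf{This paper} & $\ell_p$, $1\le p\le\infty$ & $\Theta(\min\{p^*,\ln d\}/\alpha)$ & arbitrary\\
\textbf{This paper} & any norm & $O(\beta^2/\alpha)$ & arbitrary\\
\bottomrule
\end{tabular}
\end{table*}

\section{Problem Formulation and Methodology}

\subsection{Problem Formulation}
Let $X$ be a real normed space of dimension $d$, with dual $(X^*,\|\cdot\|_*)$. Let $\cK$ be a public, nonempty, compact convex subset of its unit ball. Each of $n$ clients holds a loss drawn independently from an unknown distribution $\cP$. The objective is
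\[
\min_{x\in\cK}F(x),\qquad F(x)=\E_{f\sim\cP}f(x).
\]

\begin{assumption}\label{as:loss}
Every loss $f:\cK\to\R$ is convex and $1$-Lipschitz in the norm of $X$.
\end{assumption}

\begin{assumption}[\cite{df,jmr}]\label{as:protocol}
The initial transcript $\cH_0$ consists of public randomness. In round $j$, the clients broadcast simultaneously. Client $i$ draws its message from a kernel $Q_{i,j}(\cdot\mid f_i,\cH_{j-1})$, and the messages are appended to form $\cH_j$. Replacing one loss changes the probability of any event of $\cH_T$ by a factor of at most $e^\epsilon$, where $0<\epsilon\le1$. The output $\hat x\in\cK$ is a function of $\cH_T$.
\end{assumption}

This is the fully interactive $\epsilon$-LDP model. Private client state is covered by conditioning on that client's earlier messages. Define the minimax excess risk
\[
\cR(X,T,n)=\sup_{\cK}\inf_{\text{protocols}}\sup_{\cP}
\Big(\E F(\hat x)-\min_{\cK}F\Big).
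\]

All martingales below live on finite probability spaces. The UMD constant $\beta=\beta(X)$ is the least number such that
\begin{equation}\label{eq:umd}
\Big\|\sum_j\sigma_jd_j\Big\|_{L_2}\le\beta\Big\|\sum_jd_j\Big\|_{L_2}
\end{equation}
for all $X$-valued martingale differences $d_j$ and all fixed signs $\sigma_j$. Hilbert spaces have $\beta=1$, so John's theorem gives $1\le\beta\le\sqrt d$. A Banach space is UMD if its constant is finite. We use Burkholder's inequality~\cite{burk84}: for real martingales and $1<r<\infty$, \eqref{eq:umd} holds in $L_r$ with constant $r^*-1$, where $r^*=\max\{r,r/(r-1)\}$. We set $1^*=\infty^*=\infty$.

\subsection{Burkholder Potentials and Their Properties}
A function $U(A,B)$ is \emph{biconcave} if it is concave in each argument separately. Write $\partial_1U$ and $\partial_2U$ for its partial superdifferentials.

\begin{lemma}\label{lem:U}
The following functions exist. Both are continuous and biconcave, vanish at $(0,0)$, and are nonpositive when their first argument is zero.
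\begin{enumerate}
\item[(i)] A function $U:X\times X\to\R$ with
\begin{equation}\label{eq:maj}
U(A,B)\ge\|A\|^2-\beta^2\|A+B\|^2.
\end{equation}
Its partial supergradients have norm at most $5\beta^2R$ on $\|A\|+\|B\|\le R$.
\item[(ii)] For $1<r<\infty$ and $\theta=r^*-1$, a function $\psi:\R^2\to\R$ such that $U_r(A,B)=\sum_{i=1}^d\psi(A_i,B_i)$ satisfies
\begin{equation}\label{eq:majr}
U_r(A,B)\ge\|A\|_r/\theta-1-\|A+B\|_r^r.
\end{equation}
For $K\ge1$, the partial supergradients of $\psi(a,b)$ are bounded by $G_r=3^r+4K+2$ on $|a|\le2K$, $|a+b|\le2$.
\end{enumerate}
\end{lemma}

Every update of the method solves a variational inequality of the following form.

\begin{lemma}\label{lem:vi}
Let $\phi:\cK\to\R$ be continuous and convex. Let $\Gamma$ map points of $\cK$ to nonempty convex subsets of $X^*$ and have compact graph. There are $y\in\cK$ and $g\in\Gamma(y)$ such that
\[
\phi(y)-\phi(u)+\ip{g}{y-u}\le0\qquad\text{for all }u\in\cK.
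\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:U}.

\subsection{BURST}
The method has $K$ stages. Public variables are functions of the transcript. Local variables are deterministic functions of one loss and the transcript, so a client that has not yet spoken can compute them by replaying the public history.

\subsubsection{Local Step under a Frozen Correction}
A client has accumulated increments $(A_k,B_k)$ and a correction $a_k\in X^*$. Given the public point $x_k$, it keeps $a_k$ and $B_k$ fixed. It finds $y_k\in\cK$ and $b_k\in\partial_2U(A_k+y_k-x_k,B_k)$ such that
\begin{equation}\label{eq:local}
\eta\big(f(y_k)-f(u)\big)+\ip{a_k-b_k}{y_k-u}\le0
\quad\forall u\in\cK.
\end{equation}
It then sets $A_{k+1}=A_k+y_k-x_k$. In Euclidean space one may take $U(A,B)=-2\ip AB$ and $a_k=-2B_k$. Then \eqref{eq:local} minimizes $\eta f(y)+\|y-x_k+A_k-B_k\|^2$, which is the local step of ADMM.

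\subsubsection{Private Release and Public Update}
Suppose a local variable $c$ has $D$ entries in $[-G,G]$. The operation $\mathrm{Release}(c)$ takes one round and uses $s$ new clients. Each broadcasts its value of $c$ with independent Laplace noise of scale $2DG/\epsilon$ in every entry. The result is the average of these messages.

To transmit $c\in X^*$, fix an Auerbach basis $e_1,\dots,e_d$ of $X$, so that the basis vectors and coordinate functionals have norm one. The entries of $c$ are $\ip c{e_i}$. Each is at most $\|c\|_*$ in absolute value, and $\|c\|_*\le\sum_i|\ip c{e_i}|$.

Algorithm~\ref{alg} gives the general method. The second argument of $U$ depends on the latest public update, so each stage spends one extra round to release the new correction. A public pair $(A_k',B_k')$ accounts for the movement during that round.

\begin{algorithm}[!t]
\caption{BURST in a general normed space}
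\label{alg}
\small
\begin{algorithmic}[1]
\REQUIRE $U$ from Lemma~\ref{lem:U}(i); $K$; $s$; $\eta=2\beta^2$.
\ENSURE $\hat x=K^{-1}\sum_{k=0}^{K-1}x_k$.
\STATE Set $A_0=B_0=A_0'=0$ and $b_{-1}'=0$.
\FOR{$k=0,\dots,K-1$}
\STATE \emph{Local:} choose $a_k\in\partial_1U(A_k,B_k)$.
\STATE Set $\hat a_k=\mathrm{Release}(a_k)$.
\STATE \emph{Public:} find $x_k\in\cK$ and $a_k'\in\beta^2\partial_1U(A_k',x_k-A_k')$ with
\[\ip{b_{k-1}'-\hat a_k-a_k'}{x_k-u}\le0\quad\forall u\in\cK.\]
Set $B_k'=x_k-A_k'$.
\STATE \emph{Local:} solve \eqref{eq:local} and set $A_{k+1}=A_k+y_k-x_k$.
\STATE Set $\hat b_k=\mathrm{Release}(b_k)$.
\STATE \emph{Public:} find $z_k\in\cK$ and $b_k'\in\beta^2\partial_2U(A_k'+z_k-x_k,B_k')$ with
\[\ip{\hat b_k+a_k'-b_k'}{z_k-u}\le0\quad\forall u\in\cK.\]
Set $A_{k+1}'=A_k'+z_k-x_k$.
\STATE \emph{Local:} set $B_{k+1}=B_k+z_k-y_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Coordinatewise Version}
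For $X=\ell_r^d$ with $1<r<\infty$, a client can tabulate its correction for every possible public update, which removes the extra round. Use $U=U_r$, $\eta=1/\theta$, $A_0=0$ and $b_{-1}=0$. Fix the grid of mesh $1/L$ on $[-1,1]$, where $L=\lceil2KdG_r\rceil$. Stage $k$ has three steps.
\begin{enumerate}
\item \emph{Local:} for each coordinate $i$ and grid point $t$, choose $\pi_{k,i}(t)\in\partial_1\psi(A_{k,i},t-A_{k,i})$. Interpolate linearly in $t$ and write $\pi_k(x)=(\pi_{k,i}(x_i))_{i\le d}$. Release the grid values of $c_k=b_{k-1}-\pi_k$.
\item \emph{Public:} interpolate the released table to obtain $\hat c_k$. Find $x_k\in\cK$ with $\ip{\hat c_k(x_k)}{x_k-u}\le0$ for all $u\in\cK$.
\item \emph{Local:} set $B_k=x_k-A_k$ and $a_k=\pi_k(x_k)$. Solve \eqref{eq:local} and set $A_{k+1}=A_k+y_k-x_k$.
\end{enumerate}
The output is again the average of $x_0,\dots,x_{K-1}$.

\section{Theoretical Analysis}
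We first bound the cost of the private releases. A telescoping inequality then controls disagreement and objective value together. The last subsection proves the lower bound.

\subsection{Transcript Privacy and Release Error}
The numbers of rounds, the message lengths and the entry bounds are
\[
(T,D,G)=\begin{cases}
(2K,\ d,\ 20\beta^2K)&\text{general},\\
(K,\ d(2L+1),\ 2G_r)&\text{coordinatewise}.
\end{cases}
\]
Both versions use $n=Ts$ clients. Let $\E_f$ denote expectation over a fresh loss $f\sim\cP$, with the transcript fixed. Let $\cE$ be the sum, over all rounds and entries, of $|\mathrm{Release}(c)-\E_fc|$.

\begin{theorem}[Transcript privacy]\label{thm:priv}
Both versions are $\epsilon$-LDP, and $\E\,\cE\le3TD^2G/(\epsilon\sqrt s)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\subsection{Accumulated Disagreement and Excess Risk}
The vector $A_K/K$ is the difference between a client's average iterate and the public output.

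\begin{lemma}[Energy bound]\label{lem:energy}
Fix $u\in\cK$ and put $S=\sum_{k<K}\E_f[f(y_k)-f(u)]$. For every transcript, the general version satisfies
\begin{equation}\label{eq:en1}
\E_f\|A_K\|^2+\eta S\le\beta^4+2\cE,
\end{equation}
and the coordinatewise version satisfies
\begin{equation}\label{eq:en2}
\E_f\|A_K\|_r+S\le\theta(3+2\cE).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

Apart from the release error, the right sides do not grow with $K$. Convexity converts this into a rate.

\begin{theorem}[Excess risk]\label{thm:upper}
Under Assumption~\ref{as:loss}, the general version satisfies
\[
\E F(\hat x)-\min_{\cK}F\le\frac{\beta^2}{K}+\frac{120\,d^2K}{\epsilon\sqrt s},
\]
and the coordinatewise version satisfies
\[
\E F(\hat x)-\min_{\cK}F\le\frac{3\theta}{K}+\frac{6\theta D^2G}{\epsilon\sqrt s}.
\]
In particular, in every $d$-dimensional space, excess risk $\alpha\in(0,1)$ is attained in $2\lceil2\beta^2/\alpha\rceil$ rounds with $\mathrm{poly}(d,1/\alpha,1/\epsilon)$ clients.
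\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\subsection{Lower Bound for Fully Interactive Protocols}\label{sec:lower}
Fix $1\le p\le\infty$ and its conjugate exponent $q$. Let $M_0,\dots,M_J$ be an $X$-valued martingale and $g$ an $X^*$-valued random variable, with $\|M_J\|_{L_p}\le1$ and $\|g\|_{L_q}\le1$. Define
\begin{align*}
\Lambda&=\sum_{j=1}^J\big|\E\ip g{M_j-M_{j-1}}\big|,\\
H&=\max\{1,\|M_J\|_{L_\infty}\}\cdot\max\{1,\|g\|_{L_\infty}\}.
\end{align*}
Assume $\Lambda>0$, fix $T\ge1$, and set $\lambda=\Lambda/(3(T+J))$. The first step converts the total variation $\Lambda$ into oscillations of equal height.

\begin{lemma}[Oscillating filtration]\label{lem:osc}
There are a finite probability space $\Omega$, a filtration $\cG_0\subseteq\dots\subseteq\cG_{T+1}=2^\Omega$, and random variables $M\in X$ and $g_0,g_1\in X^*$ with the following properties.
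\begin{enumerate}
\item[(a)] $\|M\|_{L_p}\le1$, $\|g_1\|_{L_q}\le2$, $\|M\|_{L_\infty}\|g_1\|_{L_\infty}\le2H$, and $\|g_0\|_*\le\|g_1\|_*$ pointwise.
\item[(b)] For $\tau\in\{0,1\}$, $\E\ip{g_\tau}{\E[M\mid\cG_j]}=\tau\lambda$ whenever $j\equiv\tau\pmod2$ or $j=T+1$.
\item[(c)] Given $\cG_T$, the law of $g_1-g_0$ is symmetric about zero.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Give $\ell_p^N(X)$ the norm $(N^{-1}\sum_i\|x_i\|^p)^{1/p}$, with the maximum for $p=\infty$, and the pairing $N^{-1}\sum_i\ip{g_i}{x_i}$. This normalization is isometric to the usual one. Let $\cK$ be the unit ball. Draw $\bw\in\Omega^N$ with independent coordinates, and let $\mathbf M,\mathbf g_0,\mathbf g_1$ act coordinatewise. Let $\nu_j$ list the $\cG_j$-atoms of the coordinates of $\bw$. Then $\nu_0,\dots,\nu_{T+1}=\bw$ is a Markov chain.

Put $m=(310nT)^2$. A \emph{tree of type $\tau$} has depth $T+1$. A node at depth $j\le T$ has $m$ children if $j\equiv\tau\pmod2$, and one child otherwise. Label the root by a draw of $\nu_0$, and label children independently using the transition law of the chain. Mark a uniformly random leaf. Its label has the law of $\bw$. The unmarked tree defines the convex $1$-Lipschitz loss
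\begin{equation}\label{eq:hard}
f(x)=\operatorname{dist}\big(x,\operatorname{conv}\{\mathbf M(\bw')/10:\bw'\text{ a leaf label}\}\big).
\end{equation}
Let $\cP_{\bw}^\tau$ be the law of this loss given that the marked label is $\bw$. The hard distribution is $\cP_{\bw}=(\cP_{\bw}^0+\cP_{\bw}^1)/2$. All clients thus share one path, and each hides it among its own independent alternatives.

\begin{lemma}[One level per round]\label{lem:hide}
Run a protocol satisfying Assumption~\ref{as:protocol} on $\cP_{\bw}$. The law of $(\bw,\cH_T)$ is within total variation distance $1/10$ of a law with the same $\bw$-marginal under which $\cH_T$ and $\bw$ are independent given $\nu_T$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

An output that lacks the last level cannot reliably be close to the convex hulls of both types.

\begin{theorem}[Round lower bound]\label{thm:lower}
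There is an absolute constant $C_0$ such that, if
\begin{equation}\label{eq:N}
N\ge C_0H^2\Lambda^{-2}\,T(T+J)^2\ln(2nT),
\end{equation}
then
\[
\cR(\ell_p^N(X),T,n)\ge\frac{\Lambda}{24000\,(T+J)}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
These results concern rounds. The number of clients in Theorem~\ref{thm:upper} is polynomial but is not optimized. The updates are fixed-point problems, and we claim no bound on their running time. The lower bound is for pure privacy and general convex losses. The losses in \eqref{eq:hard} can have long descriptions and are not linear-model losses.
\end{remark}

\section{Evaluation in Specific Geometries}
The following corollaries are proved in Appendix~\ref{app:cor}.

\subsection{Sequence and Matrix Norms}
\begin{corollary}[Optimal rounds on $\ell_p^d$]\label{cor:lp}
There are absolute constants $c,C>0$ with the following property. Let $1\le p\le\infty$, $d\ge3$, $\alpha\in(0,1)$ and $\kappa=\min\{p^*,\ln d\}$.
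\begin{enumerate}
\item[(i)] On $\ell_p^d$, excess risk $\alpha$ is attained with at most $C\kappa/\alpha$ rounds and $(d/(\alpha\epsilon))^C$ clients.
\item[(ii)] If $\alpha\le c$, $d\ge\alpha^{-12}$, $n\le\exp(d^{1/4})$ and $T\le c\kappa/\alpha$, then $\cR(\ell_p^d,T,n)>\alpha$.
\item[(iii)] On $d\times d$ matrices with the Schatten $p$-norm, (ii) holds unchanged and (i) holds with $C\kappa^2/\alpha$ rounds.
\end{enumerate}
\end{corollary}

The exponent of $1/\alpha$ is therefore the same for every $p$. At a fixed small accuracy, the cube and the $\ell_1$ ball both take $\Theta(\ln d)$ rounds.

\subsection{General Norms}
\begin{corollary}[Characterization]\label{cor:umd}
Fix $\epsilon=1$. A Banach space $Y$ is UMD if and only if there is a constant $C$ such that
\[
\cR\big(X,T,\lceil(T\dim X)^C\rceil\big)\le C/T
\]
for all $T\ge2$ and all nonzero finite-dimensional subspaces $X$ of $\ell_2(Y)$.
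\end{corollary}

The logarithmic dependence on dimension in Corollary~\ref{cor:lp} does not extend to all norms.

\begin{corollary}[A hard norm]\label{cor:hard}
There is an absolute constant $c>0$ such that, for arbitrarily large $d$, some $d$-dimensional space $X$ has $\cR(X,T,n)\ge c$ for all $T\le d^c$ and $n\le\exp(d^c)$.
\end{corollary}

\section{Conclusion}
Local computation under a frozen correction retains a $1/T$ rate beyond Euclidean space when a Burkholder function generates the correction. With polynomially many locally private clients, the resulting $\Theta(\min\{p^*,\ln d\}/\alpha)$ round count is optimal on high-dimensional $\ell_p^d$. For spaces of the form $\ell_2(Y)$, the UMD property is necessary and sufficient for a dimension-free $1/T$ rate. For general norms, our lower bound is linear in the UMD constant and our upper bound is quadratic. That gap remains open, as does attaining the optimal numbers of rounds and clients together.

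\appendices

\section{Potentials and Existence of the Updates}\label{app:U}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:U}]
Call a martingale in $X\times X$ \emph{alternating} if it starts at $(0,0)$, changes only its first component at odd steps, and changes only its second component at even steps. Suppose that $v(-A,-B)=v(A,B)$, that $v(0,0)=0$, and that $\E v(Z,Z')\le0$ for the final value $(Z,Z')$ of every alternating martingale. Define
\[
v^\sharp(A,B)=\sup_{(Z,Z')}\E\,v(A+Z,B+Z').
\]
Then $v^\sharp\ge v$, $v^\sharp$ is even, and $v^\sharp(0,0)=0$.

If $A=tA^1+(1-t)A^2$, first move to $A^1$ or $A^2$ with probabilities $t$ and $1-t$. Then follow an arbitrary alternating martingale on each branch, inserting zero steps as needed. Taking suprema proves concavity in $A$. The same argument applies to $B$. Evenness and concavity give $v^\sharp(A,0)\le0$ and $v^\sharp(0,B)\le0$. Since $v^\sharp(A,B)+v^\sharp(A,-B)\le2v^\sharp(A,0)$,
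\begin{equation}\label{eq:sandwich}
v(A,B)\le v^\sharp(A,B)\le-v(A,-B).
\end{equation}
For continuous $v$, the function $v^\sharp$ is thus locally bounded. Concavity makes it locally Lipschitz in each argument, uniformly in the other, and hence continuous.

For (i), take $v(A,B)=\|A\|^2-\beta^2\|A+B\|^2$. The variable $Z-Z'$ is a sign transform of $Z+Z'$, so
\[
\|Z\|_{L_2}\le\tfrac{1+\beta}2\|Z+Z'\|_{L_2}\le\beta\|Z+Z'\|_{L_2}.
\]
Hence $\E v(Z,Z')\le0$, and we set $U=v^\sharp$. By \eqref{eq:sandwich}, $|U(A,B)|\le\beta^2(\|A\|+\|B\|)^2$. If $\|A\|+\|B\|\le R$, $a\in\partial_1U(A,B)$ and $\|h\|=R$, then
\[
\ip ah\ge U(A+h,B)-U(A,B)\ge-5\beta^2R^2.
\]
Thus $\|a\|_*\le5\beta^2R$. The second argument is treated identically.

For (ii), take $X=\R$ and
\[
v(a,b)=\min\{|a/\theta|^r,|a/\theta|\}-|a+b|^r.
\]
Burkholder's inequality gives $\|Z\|_{L_r}\le\theta\|Z+Z'\|_{L_r}$ as above. Hence $\E v(Z,Z')\le0$, and we set $\psi=v^\sharp$. For a nonnegative vector $t$, separating the entries above one from the others gives
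\[
\|t\|_r\le1+\sum_{t_i\le1}t_i^r+\sum_{t_i>1}t_i.
\]
With $t_i=|A_i|/\theta$, this proves \eqref{eq:majr}.

The first term of $v$ is Lipschitz with constant $r/\theta\le2$. Therefore $\psi(a,b)\le\psi(0,a+b)+2|a|\le2|a|$. It follows that $-3^r\le\psi\le4K+2$ on $|a|\le2K+1$, $|a+b|\le3$. Moving either argument by $\pm1$ gives the supergradient bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:vi}]
Let $\mathcal B\subset X^*$ be a closed ball containing all values of $\Gamma$. The correspondence
\[
(y,g)\mapsto\Big(\arg\min_{u\in\cK}\{\phi(u)+\ip gu\}\Big)\times\Gamma(y)
\]
on $\cK\times\mathcal B$ has closed graph and nonempty convex values. Kakutani's theorem gives a fixed point, which is the required pair.
\end{IEEEproof}

The partial superdifferentials of a continuous biconcave function are nonempty, convex and locally bounded, and have closed graphs. Lemma~\ref{lem:vi} therefore applies to every update, with $\phi=\eta f$ or $\phi=0$. The solution sets are compact and depend upper semicontinuously on the state and on $f\in C(\cK)$. We fix Borel selections, which exist by the Kuratowski--Ryll-Nardzewski theorem.

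\section{Privacy and Convergence Bounds}\label{app:upper}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:priv}]
Two points of $\cK$ are at distance at most two. In the general version, $\|A_k\|,\|B_k\|\le2K$ for all $k\le K$. Lemma~\ref{lem:U}(i) then gives $\|a_k\|_*,\|b_k\|_*\le20\beta^2K$. In the coordinatewise version, all supergradients of $\psi$ are taken at points with $|a|\le2K$ and $|a+b|\le1$. The table entries are therefore bounded by $2G_r$. These bounds hold for every loss and every transcript.

Given the preceding transcript, replacing a loss changes its noiseless message by at most $2DG$ in $\ell_1$. The density of its noisy message changes by a factor of at most $e^\epsilon$. The client speaks once, and no other kernel depends on its loss. This proves privacy.

Given the preceding transcript, each released entry is unbiased and has variance at most $(G^2+8D^2G^2/\epsilon^2)/s\le9D^2G^2/(\epsilon^2s)$. Summing the standard deviations of the $TD$ entries proves the error bound.
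\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:energy}]
In both versions, define $x_K=u$ for the analysis only. Sums run over $k=0,\dots,K-1$.

Consider the general version. Moving first $A_k$ and then $B_k$, concavity gives
\[
U(A_K,B_K)\le\sum_k\big[\ip{a_k}{y_k-x_k}+\ip{b_k}{z_k-y_k}\big].
\]
Set $B_K'=u-A_K'$. Then $B_{k+1}'-B_k'=x_{k+1}-z_k$ for every $k<K$. Since $U(A_0',B_0')=U(0,x_0)\le0$,
\[
\beta^2U(A_K',B_K')\le\sum_k\big[\ip{a_k'}{z_k-x_k}+\ip{b_k'}{x_{k+1}-z_k}\big].
\]
The updates preserve $A_k+B_k=A_k'$. By \eqref{eq:maj}, the two left sides sum to at least
\[
\|A_K\|^2-\beta^2\|A_K'\|^2+\beta^2\|A_K'\|^2-\beta^4\|u\|^2.
\]
On the right sides, subtract $u$ from every point and collect terms. There are no boundary terms, because $b_{-1}'=0$ and $x_K=u$. Thus
\begin{align*}
\|A_K\|^2-\beta^4\le\sum_k\big[&\ip{a_k-b_k}{y_k-u}\\
&+\ip{b_{k-1}'-a_k-a_k'}{x_k-u}\\
&+\ip{b_k+a_k'-b_k'}{z_k-u}\big].
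\end{align*}
Apply $\E_f$. By \eqref{eq:local}, the first terms sum to at most $-\eta S$. In the other terms, only $a_k$ and $b_k$ depend on $f$. Replacing their means by $\hat a_k$ and $\hat b_k$ costs at most $2\cE$ in total. The two public inequalities make the resulting terms nonpositive. This proves \eqref{eq:en1}.

For the coordinatewise version, fix a coordinate $i$ and write $a=A_{k,i}$, $x=x_{k,i}$ and $h=y_{k,i}-x$. Let $t$ be an endpoint of a grid interval containing $x$. Lemma~\ref{lem:U}(ii) gives
\begin{align*}
\psi(a+h,x-a)&\le\psi(a+h,t-a)+G_r/L\\
&\le\psi(a,t-a)+\pi_{k,i}(t)h+G_r/L\\
&\le\psi(a,x-a)+\pi_{k,i}(t)h+2G_r/L.
\end{align*}
Average over the two endpoints with the interpolation weights and sum over $i$. By the choice of $L$,
\[
U_r(A_{k+1},B_k)\le U_r(A_k,B_k)+\ip{a_k}{y_k-x_k}+1/K.
\]
Set $B_K=u-A_K$. Then $B_{k+1}-B_k=x_{k+1}-y_k$, so
\[
U_r(A_{k+1},B_{k+1})\le U_r(A_{k+1},B_k)+\ip{b_k}{x_{k+1}-y_k}.
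\]
Sum these inequalities and use $U_r(0,B_0)\le0$, $b_{-1}=0$ and \eqref{eq:majr}:
\begin{align*}
\|A_K\|_r/\theta-2\le1+\sum_k\big[&\ip{a_k-b_k}{y_k-u}\\
&+\ip{c_k(x_k)}{x_k-u}\big].
\end{align*}
After applying $\E_f$, the first terms sum to at most $-S/\theta$ and the second terms to at most $2\cE$. This proves \eqref{eq:en2}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Let $u$ minimize $F$. Since $K^{-1}\sum_ky_k=\hat x+A_K/K$, Assumption~\ref{as:loss} gives
\[
K\big(F(\hat x)-F(u)\big)\le\E_f\|A_K\|+S.
\]
In the general version, use $t\le\eta/4+t^2/\eta$ and \eqref{eq:en1}. The right side is at most
\[
\frac\eta4+\frac{\beta^4+2\cE}{\eta}=\beta^2+\frac{\cE}{\beta^2}.
\]
In the coordinatewise version, use \eqref{eq:en2}. Taking expectations and applying Theorem~\ref{thm:priv} gives both bounds. For the last claim, take $K=\lceil2\beta^2/\alpha\rceil$ and $s=\lceil(240d^2K/(\alpha\epsilon))^2\rceil$, and recall that $\beta^2\le d$.
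\end{IEEEproof}

\section{Hidden Paths and the Lower Bound}\label{app:lower}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:osc}]
Let $(\mathcal F_j)$ be the filtration of the given martingale. Adjoin independent uniform variables $\zeta\in\{-1,0,1\}$, $\xi\in[0,1)$ and $\sigma\in\{-1,1\}$. Choose unit vectors $x^\circ\in X$ and $g^\circ\in X^*$ with $\ip{g^\circ}{x^\circ}=1$. Define
\[
(M,g_0,g_1)=\begin{cases}
(M_J,\ \zeta g,\ \zeta g),&\zeta=\pm1,\\
(\sigma x^\circ,\ 0,\ 3\lambda\sigma g^\circ),&\zeta=0.
\end{cases}
\]
Each term of $\Lambda$ is at most two by H\"older's inequality. Hence $3\lambda\le2$, and (a) follows.

Let $\varphi:[0,J]\to\R$ interpolate $j\mapsto\E\ip g{M_j}$ linearly. For $t_+,t_-\in[0,J]$, let $\cG(t_+,t_-)$ reveal $(\zeta,\xi)$ and, on $\zeta=\pm1$, also $\mathcal F_{\lfloor t_\pm+\xi\rfloor}$. It never reveals $\sigma$. Averaging over $\xi$ gives, for both values of $\tau$,
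\begin{equation}\label{eq:phi}
\E\ip{g_\tau}{\E[M\mid\cG(t_+,t_-)]}=\frac{\varphi(t_+)-\varphi(t_-)}3.
\end{equation}

Cut each linear piece of $\varphi$ into intervals on which it changes by exactly $3\lambda$, discarding any remainder. This yields at least $\Lambda/(3\lambda)-J=T$ intervals $[l_i,r_i]$, listed so that $r_i\le l_{i+1}$. Set $\cG_{2i-2}=\cG(l_i,l_i)$. Set $\cG_{2i-1}=\cG(r_i,l_i)$ if $\varphi$ increases on $[l_i,r_i]$, and $\cG_{2i-1}=\cG(l_i,r_i)$ otherwise. These fields increase. Keep those with index at most $T$, and let $\cG_{T+1}$ reveal everything. Only finitely many thresholds of $\xi$ are used, so we may replace $\xi$ by a finite variable.

By \eqref{eq:phi}, the pairing is zero at even $j\le T$ and $\lambda$ at odd $j\le T$. At $j=T+1$, the contributions of $\zeta=\pm1$ cancel and $\zeta=0$ contributes $\tau\lambda$. This proves (b). Property (c) holds because $\sigma$ is independent of $\cG_T$.
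\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hide}]
Write $\cP\phi=\E_{f\sim\cP}\phi(f)$ and $\cP_j=\E[\cP_{\bw}\mid\nu_j]$. We first show that every fixed bounded $\phi$ satisfies
\begin{equation}\label{eq:test}
\E\big[|\cP_{\bw}\phi-\cP_j\phi|\ \big|\ \nu_{j-1}\big]\le\frac{\|\phi\|_\infty}{\sqrt m},
\quad1\le j\le T.
\end{equation}
Fix a type $\tau$, and choose $l\in\{j-1,j\}$ with $l\equiv\tau\pmod2$. Condition on $\nu_l$, the label of the depth-$l$ ancestor of the marked leaf. The $m$ subtrees $Z_1,\dots,Z_m$ below that ancestor are independent. The index $I$ of the subtree containing the mark is uniform and independent of the tree and of that ancestor. The label $\bw$ is obtained from $Z_I$ by independent randomization. Under this conditioning, Jensen's inequality gives
\begin{align*}
\Var(\cP_{\bw}^\tau\phi)&\le\Var\big(\E[\phi(f)\mid I,Z_I]\big)\\
&=\frac1m\sum_{i=1}^m\Var\big(\E[\phi(f)\mid Z_i]\big)\le\frac{\|\phi\|_\infty^2}m.
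\end{align*}
The last step is Bessel's inequality, since centered functions of different $Z_i$ are orthogonal. Conditioning on $\nu_j$ in place of $\nu_l$ cannot increase the expected conditional variance. Cauchy--Schwarz and averaging over $\tau$ now give \eqref{eq:test}.

The construction has finitely many losses. Fix one of them, $f^0$, and use as reference the transcript law when every client holds $f^0$. Let $\Phi_{i,j}(f)$ be the density of $\cH_j$ when client $i$ alone is changed to $f$. Privacy gives $\Phi_{i,j}\in[e^{-1},e]$ almost surely. This density is the product of client $i$'s kernel ratios through round $j$. It therefore depends only on $f$, $\cH_{j-1}$ and that client's round-$j$ message. Integrating this message against $Q_{i,j}(\cdot\mid f^0,\cH_{j-1})$ gives $\Phi_{i,j-1}$, where $\Phi_{i,0}=1$.

For independent losses from $\cP_{\bw}$, the density of $\cH_j$ is $\prod_i\cP_{\bw}\Phi_{i,j}$. Given $(\bw,\cH_{j-1})$, the round-$j$ messages are thus independent, with densities
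\begin{equation}\label{eq:kernel}
\frac{\cP_{\bw}\Phi_{i,j}}{\cP_{\bw}\Phi_{i,j-1}}
\end{equation}
relative to the reference kernels. Define a simulated transcript by replacing $\cP_{\bw}$ with $\cP_j$ in \eqref{eq:kernel} in round $j$. These are again probability densities. By induction, the simulated $\cH_j$ is independent of $\bw$ given $\nu_j$.

Couple the real and simulated processes until they first differ. Their total variation distance is at most the sum, over $i$ and $j$, of the expected distances between the two message kernels, with the history drawn from the simulation. For $a,b,a',b'\in[e^{-1},e]$,
\[
|a/b-a'/b'|\le e|a-a'|+e^3|b-b'|.
\]
The simulated history and a message drawn from the reference kernel are jointly independent of $\bw$ given $\nu_{j-1}$. Hence \eqref{eq:test} applies to both $\Phi_{i,j}$ and $\Phi_{i,j-1}$. The total distance is at most
\[
\frac{nT(e^2+e^4)}{2\sqrt m}\le\frac{31nT}{\sqrt m}=\frac1{10}.
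\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Consider a tree of type $\tau$ and condition on the position of its marked leaf. Any other leaf separates from it at some depth $j\equiv\tau\pmod2$. The two labels $\bw,\bw'$ are then independent given $\nu_j$. By Lemma~\ref{lem:osc}(a) and (b), $\ip{\mathbf g_\tau(\bw)}{\mathbf M(\bw')}$ is an average of $N$ independent variables in $[-2H,2H]$ with mean $\tau\lambda$. The same holds for $\bw'=\bw$, using $j=T+1$. Put
\[
\Delta_\tau=\max_{\bw'}\big|\ip{\mathbf g_\tau(\bw)}{\mathbf M(\bw')}-\tau\lambda\big|.
\]
There are at most $m^{T+1}$ leaves. Hoeffding's lemma and \eqref{eq:N}, with $C_0$ large enough, give
\[
\E\Delta_\tau\le2H\sqrt{2\ln(2m^{T+1})/N}\le\lambda/40.
\]

Write $\mathbf g_\tau=\mathbf g_\tau(\bw)$ and $\bar\Delta_\tau=\E[\Delta_\tau\mid\bw]$. By Lemma~\ref{lem:osc}(a) and Markov's inequality, each of the following fails with probability at most $1/10$:
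\[
\|\mathbf M(\bw)\|\le10,\qquad\|\mathbf g_1\|_*\le20,\qquad\bar\Delta_0+\bar\Delta_1\le\lambda/2.
\]
Under the simulated law of Lemma~\ref{lem:hide}, Lemma~\ref{lem:osc}(c) makes $\ip{\mathbf g_1-\mathbf g_0}{\hat x}$ symmetric. Under the real law, it is therefore nonpositive with probability at least $2/5$. All four events hold together with probability at least $1/10$.

On this intersection, the point $\mathbf M(\bw)/10$ is feasible and has zero loss for every client, so $\min_{\cK}F=0$. Let $F^\tau$ be the population loss of type $\tau$. Since $\|\mathbf g_0\|_*\le\|\mathbf g_1\|_*\le20$, testing the distances in \eqref{eq:hard} against $\mathbf g_0$ and $-\mathbf g_1$ gives
\begin{align*}
20F^0(\hat x)&\ge\ip{\mathbf g_0}{\hat x}-\bar\Delta_0/10,\\
20F^1(\hat x)&\ge(\lambda-\bar\Delta_1)/10-\ip{\mathbf g_1}{\hat x}.
\end{align*}
Adding them yields $40F(\hat x)\ge\lambda/20$. Excess risk is always nonnegative, so its expectation over $\bw$ and the protocol is at least $\lambda/8000$. Some fixed $\bw$ attains this bound.
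\end{IEEEproof}

\section{Bounds for Specific Geometries}\label{app:cor}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:lp}]
For (i), choose $r$ on the same side of $2$ as $p$, with $r^*=\min\{p^*,\max\{2,\ln d\}\}$. Then $|1/p-1/r|\le1/\ln d$, so the $\ell_p$ and $\ell_r$ norms agree up to scaling and a factor $e$. After rescaling the domain and the losses, it suffices to reach accuracy $\alpha/e$ on $\ell_r^d$. Use the coordinatewise version with $K=\lceil6e\theta/\alpha\rceil$. Here $\theta=O(\kappa)$ and $3^r\le9d^2$, so $D$ and $G$ are polynomial in $d/\alpha$. Theorem~\ref{thm:upper} gives (i) with a polynomial batch size.

For (ii), let $J=\lfloor\min\{p^*,\frac18\log_2d\}\rfloor$. For small $c$ we have $d\ge256$, and hence $J\ge\kappa/16$. Take uniform $\omega\in\{-1,1\}^J$ with the coordinate filtration $(\mathcal F_j)$. Let $V=2^{J-1}$ at the all-ones string and $V=0$ elsewhere. Let $W=(-1)^i$ if the first negative coordinate is $i$, and let $W=(-1)^{J+1}/3$ at the all-ones string. Backward induction gives
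\[
\E[W\mid\omega_1=\dots=\omega_j=1]=(-1)^{j+1}/3.
\]
Consequently,
\[
\E\big[V\,\E[W\mid\mathcal F_j]\big]=\E\big[W\,\E[V\mid\mathcal F_j]\big]=(-1)^{j+1}/6.
\]
Also $|W|\le1$ and $\|V\|_{L_{\min\{p,q\}}}=2^{J/p^*-1}\le1$. Take $(M_J,g)=(W,V)$ if $p\ge2$, and $(M_J,g)=(V,W)$ otherwise. In both cases $\Lambda=J/3$ and $H\le d^{1/8}$.

Apply Theorem~\ref{thm:lower} with $X=\R$, $N=d$ and $T_0=\lfloor J/(2\cdot10^5\alpha)\rfloor$ rounds. For small $c$, $T_0\ge J$. Since $\alpha^{-3}\le d^{1/4}$ and $\ln n\le d^{1/4}$, the right side of \eqref{eq:N} is $O(d^{3/4}\ln d)$. It is at most $d$ when $c$ is small enough. The excess risk is therefore at least $J/(144000\,T_0)>\alpha$. Protocols with fewer rounds can be padded, and $T_0\ge c\kappa/\alpha$ for small $c$.

For (iii), the diagonal matrices form an isometric copy of $\ell_p^d$, which gives the lower bound. For the upper bound we use two published facts. The Schatten class $S_r$ satisfies \eqref{eq:umd} in $L_r$ with constant $O(r^*)$~\cite{rand}. In any Banach space, the $L_2$ constant is at most an absolute multiple of the $L_r$ constant~\cite[Thm.~4.2.3]{hnvw}. With $r$ chosen as in (i), comparison of the two Schatten norms gives $\beta=O(\kappa)$. Theorem~\ref{thm:upper} completes the proof.
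\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:umd}]
Summing the square of \eqref{eq:umd} over coordinates gives $\beta(\ell_2(Y))\le\beta(Y)$. If $Y$ is UMD, apply Theorem~\ref{thm:upper} with $K=\lfloor T/2\rfloor$ and $s=(120d^2K^2)^2$. The excess risk is at most $(\beta(Y)^2+1)/K$, as required.

Conversely, suppose the stated bound holds. Take any $Y$-valued martingale with $M_0=0$, $\|M_J\|_{L_2}=1$ and $J\ge2$, and any signs $\sigma_j$. Its values span a finite-dimensional space $X$. By duality, some $g$ with $\|g\|_{L_2}=1$ gives
\[
\Lambda\ge\Big\|\sum_j\sigma_j(M_j-M_{j-1})\Big\|_{L_2}.
\]
Take $p=2$, $T=J$ and $n=\lceil(TN\dim X)^C\rceil$. Condition \eqref{eq:N} holds for large $N$, because its right side grows as $\ln N$. Theorem~\ref{thm:lower} gives $\Lambda/(48000J)\le C/J$. Hence $\beta(Y)\le48000\,C$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:hard}]
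For $\omega,\omega'\in\{-1,1\}^J$, let $\iota$ be the first index at which they differ, with $\iota=J+1$ if they are equal. Two parties holding these strings can compute $\iota$ with error probability at most $1/10$ using $O(\log J)$ bits and private randomness. This is noisy binary search with equality tests~\cite{frpu}, combined with Newman's theorem~\cite{newman}.

The protocol has $d_0=J^{O(1)}$ transcripts. Transcript $t$ has probability $a_t(\omega)b_t(\omega')$, with both factors in $[0,1]$, and determines a guess $o_t\in\{-1,1\}$ for $(-1)^\iota$. Put $g(\omega)=(o_ta_t(\omega))_t$ and $M_J(\omega)=(b_t(\omega))_t$. Then $\ip{g(\omega)}{M_J(\omega')}$ lies in $[-1,1]$ and is within $1/5$ of $(-1)^\iota$. Let $X_0$ be $\R^{d_0}$ with the norm
\[
\|x\|=\max\Big\{\|x\|_\infty,\ \max_\omega|\ip{g(\omega)}x|\Big\}.
\]
Both $M_J$ and $g$ have norm at most one pointwise, so $H=1$.

Take $\omega$ uniform and $M_j=\E[M_J\mid\omega_1,\dots,\omega_j]$. Let $w_j$ be the mean of $(-1)^\iota$ when the strings share their first $j$ coordinates and are otherwise independent. Then $\E\ip g{M_j}$ is within $1/5$ of $w_j$. The numbers $s_j=(-1)^{j+1}w_j$ satisfy $s_J=1$ and $s_{j-1}=(1-s_j)/2$. They lie in $[0,1]$, so $|w_j-w_{j-1}|=s_j+s_{j-1}\ge1/2$. Hence $\Lambda\ge J/10$.

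Apply Theorem~\ref{thm:lower} with $p=2$, $T=J$, $n\le e^J$ and $N=J^3$. Condition \eqref{eq:N} holds for large $J$, and the excess risk is at least $1/480000$. The space $\ell_2^N(X_0)$ has dimension $J^{O(1)}$, which proves the claim.
\end{IEEEproof}

\end{document}
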